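\documentclass[11pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\diam}{diam}

\title{The exact worst-case residual of the dynamical system associated with a nonexpansive operator in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We determine how large the fixed point residual of the system $\dot x=\lambda(t)(Tx-x)$ can be when $T$ is a nonexpansive operator on a Banach space. The best bound is $2R(\int_0^t\lambda)\,d(x_0,\fix T)$, where $R$ is a universal function whose Laplace transform we compute in closed form. One explicit operator on an $L^1$ space attains the bound at all times. We show that $R(t)\sim\sqrt{6/(\pi^3t)}$, whereas the best previous estimate was $1/\sqrt{\pi t}$. It follows that a Hilbert space estimate of Bo\c{t} and Csetnek holds in every Banach space for large times, though not for all times. We also find the limiting constant of the Krasnosel'ski\u{\i}--Mann algorithm for every fixed relaxation parameter, whose existence was left open by Bravo and Cominetti.

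\section{Introduction and preliminaries}\label{sec1}

Rates for the fixed point residual of a nonexpansive operator in an arbitrary norm go back to Baillon and Bruck \cite{bb92,bb96}. For the discrete Krasnosel'ski\u{\i}--Mann algorithm the optimal bounds are now known, but only through a recursion. In this paper we ask for the optimal bound in continuous time, where the problem turns out to be exactly solvable.

Bo\c{t} and Csetnek \cite{bc} considered the dynamical system
\begin{equation}\label{ds}
\left\{\begin{array}{l}\dot x(t)=\lambda(t)\big(T(x(t))-x(t)\big)\\ x(0)=x_0\end{array}\right.
\end{equation}
for a nonexpansive operator $T$ on a Hilbert space with $\fix T\ne\emptyset$. When $\lambda$ takes values in $[0,1]$ and $\underline\tau=\inf_{t\ge0}\lambda(t)(1-\lambda(t))>0$, they proved \cite[Theorem 10]{bc} that
\begin{equation}\label{hilbert}
\|T(x(t))-x(t)\|\le\frac{d(x_0,\fix T)}{\sqrt{\underline\tau t}}\qquad\forall t>0.
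\end{equation}
Their proof rests on the parallelogram identity. Does the estimate itself, with its constant $1$, need a Hilbert space? More generally, what is the largest residual that a trajectory of \eqref{ds} can have at a given time?

In Banach spaces, Baillon and Bruck \cite{bb96} obtained the order $O(1/\sqrt t)$. To our knowledge, the best available estimate is that of Bravo, Cominetti and Pavez-Sign\'e \cite[Theorem 5.1]{bcp}, which for $\lambda\equiv1$ reads
\begin{equation}\label{known}
\|T(x(t))-x(t)\|\le\frac2{\sqrt\pi}\,\frac{d(x_0,\fix T)}{\sqrt t},\qquad\frac2{\sqrt\pi}\approx1.128.
\end{equation}
This constant is inherited from the discrete algorithm \cite{bb96,csv}, for which Bravo and Cominetti \cite{brc} showed that it cannot be lowered. They described the optimal discrete bounds by nested optimal transport problems, building on \cite{bb92,aygen} (see also \cite{bcc}). However, their proof of sharpness sends the relaxation parameter $\alpha$ to $1$, while \eqref{ds} corresponds to $\alpha\to0$. They left open whether the normalized bounds converge for fixed $\alpha$ \cite[Section 5]{brc}.

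In Section \ref{sec2} we introduce a function $R$, bound the residual of \eqref{ds} in terms of it, and exhibit an operator for which equality holds at all times. In Section \ref{sec3} we compute the Laplace transform of $R$ by diagonalizing a weighted Hankel operator. We deduce that the optimal asymptotic constant in \eqref{known} is
$$\sqrt{24/\pi^3}\approx0.880.$$
As this number is less than $1$, the estimate \eqref{hilbert} is eventually true in every Banach space. Section \ref{sec4} gives a second approach to the asymptotics. It produces no closed formula for the bounds, but it applies to the discrete algorithm and answers the question from \cite{brc}.

Throughout, $X$ is a real Banach space, $C\subseteq X$ is closed and convex, $T:C\to C$ is nonexpansive and $x_0\in C$. We write
$$D=\min\{\diam C,\ 2\,d(x_0,\fix T)\},$$
with $d(x_0,\emptyset)=+\infty$. The function $\lambda:[0,+\infty)\to[0,+\infty)$ is locally integrable and $\Lambda(t)=\int_0^t\lambda(s)ds$. A solution of \eqref{ds} is a continuous $C$-valued function satisfying its integrated form. For $\lambda\equiv1$ the system is equivalent to
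\begin{equation}\label{volterra}
w(t)=e^{-t}x_0+\int_0^te^{s-t}T(w(s))\,ds.
\end{equation}
The right-hand side defines a strict contraction on the continuous functions $[0,b]\to C$, for every $b>0$. Hence \eqref{volterra} has a unique solution $w$, and $w$ stays in every closed convex $T$-invariant subset of $C$ containing $x_0$. Applying this to $C$ and to its intersections with balls centered at fixed points, we get
\begin{equation}\label{radius}
\|T(w(s))-x_0\|\le D\qquad\forall s\ge0.
\end{equation}
As in \cite[Section 4]{bc}, the function $x=w\circ\Lambda$ solves \eqref{ds}. It is the only solution, by Gronwall's lemma.

\section{The worst-case residual: an upper bound and an extremal operator}\label{sec2}

Set $Y(s)=T(w(s))$ for $s\ge0$ and $Y(s)=x_0$ for $s<0$. Then \eqref{volterra} becomes
\begin{equation}\label{mean}
w(t)=\int_0^1Y(t+\ln u)\,du\qquad\forall t\ge0.
\end{equation}
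We compare two such averages by cancelling their common part and pairing the remaining times in a nested way. This is the continuous form of the ``inside-out'' matching of \cite{bb92,aygen,brc}.

\begin{lemma}\label{match}
Let $s\ge0$ and $h>0$. For $u\in(0,1)$ put $a_u=s+\ln u$ and $b_u=s+\ln(u+e^h(1-u))$. Then $a_u<s<b_u<s+h$, the function $u\mapsto a_u$ increases, $u\mapsto b_u$ decreases, and
\begin{equation}\label{nested}
w(s+h)-w(s)=(1-e^{-h})\int_0^1\big(Y(b_u)-Y(a_u)\big)\,du.
\end{equation}
\end{lemma}

\begin{proof}
The inequalities and the monotonicity are clear. In $w(s+h)=\int_0^1Y(s+h+\ln v)dv$, the range $v<e^{-h}$ contributes $e^{-h}w(s)$. After the substitution $v=1-(1-e^{-h})u$, the remaining range contributes $(1-e^{-h})\int_0^1Y(b_u)du$. Now subtract $w(s)=\int_0^1Y(a_u)du$.
\end{proof}

Iterating \eqref{nested} leads to a random process, the counterpart of the Markov chain in \cite[Section 3]{brc}. Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. Put $H_0=\Theta_0=0$, $\Pi_0=1$ and, for $n\ge1$,
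$$H_n=\ln\Big(1+e^{H_{n-1}}\frac{1-U_n}{U_n}\Big),\qquad\Theta_n=-\sum_{j=1}^n\ln U_j,\qquad\Pi_n=\prod_{j=1}^n(1-e^{-H_j}).$$
The variable $\nu(t)=\max\{n:\Theta_n\le t\}$ has the Poisson distribution with mean $t$. We define
\begin{equation}\label{defR}
R(t)=\E\,\Pi_{\nu(t)}\qquad\forall t\ge0.
\end{equation}
This is a nonincreasing function with $R(0)=1$, and it depends neither on $X$ nor on $T$.

\begin{theorem}\label{upper}
Let $T:C\to C$ be nonexpansive and let $x$ be the solution of \eqref{ds}. Then
$$\|T(x(t))-x(t)\|\le D\,R(\Lambda(t))\qquad\forall t\ge0.$$
\end{theorem}

\begin{proof}
It suffices to consider $w$. Fix $t\ge0$ and write $\nu=\nu(t)$. For $1\le n\le\nu+1$ put
$$A_n=t-\Theta_n,\qquad B_n=A_n+H_n,\qquad Z_n=\Pi_{n-1}\|Y(B_n)-Y(A_n)\|.$$
Since $A_1=t+\ln U_1$ and $B_1=t$, relation \eqref{mean} gives
\begin{equation}\label{first}
\|T(w(t))-w(t)\|=\Big\|\int_0^1\big(Y(t)-Y(t+\ln u)\big)du\Big\|\le\E Z_1.
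\end{equation}
If $n\le\nu$, then $A_n\ge0$, and $(A_{n+1},B_{n+1})$ is the pair $(a_u,b_u)$ of Lemma \ref{match} for $s=A_n$, $h=H_n$, $u=U_{n+1}$. In particular $0\le A_n<B_{n+1}<B_n\le t$. Nonexpansiveness and \eqref{nested} show that, on the event $\{n\le\nu\}$,
\begin{equation}\label{sub}
Z_n\le\Pi_{n-1}\|w(B_n)-w(A_n)\|\le\E[Z_{n+1}\mid U_1,\dots,U_n].
\end{equation}
Now $\nu+1$ is the first index with $A_n<0$, so it is an almost surely finite stopping time. Moreover, $Y$ is bounded on $(-\infty,t]$. Thus $(Z_{\min\{n,\nu+1\}})_{n\ge1}$ is a bounded submartingale, and
\begin{equation}\label{fine}
\|T(w(t))-w(t)\|\le\E Z_{\nu+1}=\E\big[\Pi_\nu\,\|T(w(B_{\nu+1}))-x_0\|\big].
\end{equation}
The assertion follows from \eqref{radius}.
\end{proof}

We now construct an operator for which no step of this proof loses anything. Let $\Omega$ be the disjoint union of the cubes $(0,1)^n$, $n\ge0$, each with its Lebesgue measure. The cube of dimension $0$ is a single point $o$ of mass $1$. Every other point of $\Omega$ is uniquely a pair $(\omega,\ell)$ with $\omega\in\Omega$ and $\ell\in(0,1)$. On $X=L^1(\Omega)$ define
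\begin{equation}\label{operator}
(Tf)(o)=0,\qquad(Tf)(\omega,\ell)=\begin{cases}1,&\text{if }\ell<f(\omega),\\0,&\text{otherwise.}\end{cases}
\end{equation}
In words, $T$ replaces a function by the indicator of its subgraph, which lives one dimension higher. Passing to subgraphs is a familiar device in $L^1$; compare Alspach's isometry \cite{alspach}.

\begin{theorem}\label{extremal}
Let $T$ be given by \eqref{operator}, let $C=\{f\in L^1(\Omega):0\le f\le1,\ \|f\|\le1\}$ and $x_0=\one_{\{o\}}$. Then the following statements hold:

(i) $T$ is nonexpansive on $L^1(\Omega)$ and maps $C$ isometrically into itself;

(ii) $\fix T=\{0\}$ and $\diam C=2\,d(x_0,\fix T)=2$;

(iii) the solution of \eqref{ds} satisfies $\|T(x(t))-x(t)\|=2R(\Lambda(t))$ for all $t\ge0$.
\end{theorem}

\begin{proof}
(i) For real $a,b$ we have $\int_0^1|\one_{\{\ell<a\}}-\one_{\{\ell<b\}}|d\ell\le|a-b|$, with equality if $a,b\in[0,1]$. Integrate over $\omega$ and note that $T0=0$.

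(ii) A fixed point vanishes at $o$, and hence, by induction, on every cube. The elements $x_0$ and $Tx_0$ of $C$ have norm $1$ and disjoint supports, so $\diam C=2$.

(iii) The set $\{f\in C:\int f=1\}$ is closed, convex and $T$-invariant, and it contains $x_0$. Therefore $\|T(w(s))\|=1$ for all $s\ge0$. Since $T(w(s))$ vanishes at $o$, we get $\|T(w(s))-x_0\|=2$. The last expression in \eqref{fine} thus equals $2R(t)$, and it remains to prove equality in \eqref{first} and \eqref{sub}.

Solving \eqref{volterra} cube by cube and using Fubini's theorem, we obtain the jointly measurable representatives
$$Y(s)(\omega)=\one_{J_\omega}(s),\qquad w(s)(\omega)=\int_{-\infty}^se^{v-s}\one_{J_\omega}(v)\,dv,$$
where $J_o=(-\infty,0)$ and $J_{(\omega,\ell)}=\{s\ge0:w(s)(\omega)>\ell\}$. We claim that every $J_\omega$ is an interval, possibly empty. Indeed, if $J_\omega$ is an interval, then $s\mapsto w(s)(\omega)$ is nondecreasing up to $\sup J_\omega$ and nonincreasing afterwards. Its superlevel sets are then intervals, and the claim follows by induction on the dimension.

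In $L^1$, the norm of an integral of functions equals the integral of their norms provided that, at each point $\omega$, these functions do not take values of both signs. In \eqref{first} the integrand at $\omega$ is nonnegative if $t\in J_\omega$ and nonpositive otherwise. So \eqref{first} is an equality.

The first inequality in \eqref{sub} is an equality by (i). For the second, suppose that the integrand $\one_{J_\omega}(b_u)-\one_{J_\omega}(a_u)$ of \eqref{nested} equals $1$ at $u$ and $-1$ at $u'$. Then $J_\omega$ contains $[a_{u'},b_u]$, but it contains neither $a_u$ nor $b_{u'}$. If $u\le u'$, then $a_{u'}<b_{u'}\le b_u$, and if $u\ge u'$, then $a_{u'}\le a_u<b_u$. Both cases are contradictory, so equality holds in \eqref{sub}.
\end{proof}

\begin{remark}
The extremal operators of \cite{brc} act on $\ell^\infty$. They are obtained from dual transport solutions by an extension theorem, and they depend on the relaxation parameters. The operator \eqref{operator} involves no parameter. We shall see that it is also extremal for the discrete algorithm, for every $\alpha\in(0,1)$.
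\end{remark}

\section{Computation of the worst-case residual}\label{sec3}

We need two classical facts about the hypergeometric function $F={}_2F_1$. For $0<\sigma<2$ and $k>0$ we write
$$p=\frac\sigma2+ik,\qquad\varphi_k(y)=F(1+p,1+\bar p;2;-y),\qquad dm(y)=y(1+y)^\sigma dy\quad(y>0).$$
The function $\varphi_k$ is real, $\varphi_k(0)=1$, and the expansion of $F$ at infinity gives $\varphi_k(y)=O(y^{-1-\sigma/2})$ as $y\to+\infty$. The first fact is the Plancherel theorem for the Jacobi transform with parameters $(1,\sigma)$, in the variable $y=\sinh^2t$.

\begin{lemma}[{\cite[Section 2]{koornwinder}, see also \cite{neretin}}]\label{plancherel}
The transform $\tilde f(k)=\int f\varphi_k\,dm$, defined first for compactly supported $f$, extends to an isometry from $L^2(m)$ to $L^2((0,+\infty),\varpi(k)dk)$, where
$$\varpi(k)=\frac1{2\pi}\left|\frac{\Gamma(1+p)\Gamma(1-p)}{\Gamma(2ik)}\right|^2.$$
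\end{lemma}

\begin{lemma}[{\cite[7.512.10]{gr}}]\label{table}
Let $c,r,z>0$ and $a,b\in\mathbb C$. Suppose that $a'=a-c+r$ and $b'=b-c+r$ have positive real parts, and put $c'=a+b-c+r$. Then
$$\int_0^{+\infty}\frac{y^{c-1}F(a,b;c;-y)}{(y+z)^r}\,dy=\frac{\Gamma(c)\Gamma(a')\Gamma(b')}{\Gamma(r)\Gamma(c')}\,F(a',b';c';1-z).$$
\end{lemma}

The next theorem determines $R$. Indeed, $R$ is continuous by Theorem \ref{extremal}(iii), and its Laplace transform is analytic in the right half-plane.

\begin{theorem}\label{laplace}
For $0<\sigma<2$ and $k>0$ let
$$\mu(\sigma,k)=\frac{|\Gamma(1+\frac\sigma2+ik)|^2}{\Gamma(2+\sigma)},\qquad W(\sigma,k)=\frac{2k\sinh2\pi k}{\cosh2\pi k-\cos\pi\sigma}.$$
Then
\begin{equation}\label{formula}
\int_0^{+\infty}e^{-\sigma t}R(t)\,dt=\frac1{1+\sigma}+\int_0^{+\infty}\frac{\mu(\sigma,k)^2}{1-\mu(\sigma,k)}\,W(\sigma,k)\,dk.
\end{equation}
\end{theorem}

\begin{proof}
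We have $\nu(t)=n$ exactly when $\Theta_n\le t<\Theta_{n+1}$. Since $U_{n+1}$ is independent of $(\Pi_n,\Theta_n)$ and $\E(1-U_{n+1}^\sigma)/\sigma=1/(1+\sigma)$,
\begin{equation}\label{series}
\int_0^{+\infty}e^{-\sigma t}R(t)\,dt=\frac1{1+\sigma}\sum_{n\ge0}\E\big[\Pi_ne^{-\sigma\Theta_n}\big].
\end{equation}
The term with $n=0$ contributes $1/(1+\sigma)$. We compute the others in three steps.

(a) \emph{A Hankel kernel.} Take $y_j=e^{H_j}-1$ as new variables, with $y_0=0$. Then
$$U_j=\frac{1+y_{j-1}}{1+y_{j-1}+y_j},\qquad1-e^{-H_j}=\frac{y_j}{1+y_j},$$
and the conditional density of $y_j$ given the past is $(1+y_{j-1})(1+y_{j-1}+y_j)^{-2}$. Consequently, for $n\ge1$,
\begin{equation}\label{power}
\E\big[\Pi_ne^{-\sigma\Theta_n}\big]=\int_{(0,+\infty)^n}\prod_{j=1}^n\frac{(1+y_{j-1})^{1+\sigma}}{(1+y_{j-1}+y_j)^{2+\sigma}}\,\frac{y_j\,dy_j}{1+y_j}=(\K^n\psi)(0),
\end{equation}
where
$$\psi(y)=(1+y)^{-1-\sigma},\qquad(\K f)(\xi)=\int_0^{+\infty}\frac{f(y)\,dm(y)}{(1+\xi+y)^{2+\sigma}}.$$

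(b) \emph{Diagonalization.} Euler's transformation gives $(1+y)^\sigma\varphi_k(y)=F(1-p,1-\bar p;2;-y)$. Apply Lemma \ref{table} to this function with $c=2$, $r=2+\sigma$ and $z=1+\xi$. Then $a'=1+\bar p$, $b'=1+p$ and $c'=2$, so that
\begin{equation}\label{eigen}
\K\varphi_k=\mu(\sigma,k)\,\varphi_k.
\end{equation}
Applying the same lemma to $\varphi_k$ itself, with $c=2$ and $r=z=1$, we get
$$\tilde\psi(k)=\frac{|\Gamma(p)|^2}{\Gamma(1+\sigma)}=\frac{(1+\sigma)\mu(\sigma,k)}{|p|^2}.$$
Observe that $\psi\in L^2(m)$, that $\psi\varphi_k\in L^1(m)$, and that
$$(\K\psi)(\xi)\le\int_0^{+\infty}(1+\xi+y)^{-2-\sigma}dy\le\psi(\xi).$$
Thus, if $|f|\le\psi$, then $|\K f|\le\psi$, and the transforms of $f$ and $\K f$ are absolutely convergent integrals. Fubini's theorem, the symmetry of the kernel and \eqref{eigen} then yield $\widetilde{\K f}=\mu\tilde f$.

(c) \emph{Plancherel's formula.} The function $\chi(y)=(1+y)^{-2-\sigma}$ lies between $0$ and $\psi$. Evaluating \eqref{eigen} at $0$ shows that $\tilde\chi=\mu$. By Lemma \ref{plancherel},
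$$(\K^n\psi)(0)=\int(\K^{n-1}\psi)\,\chi\,dm=(1+\sigma)\int_0^{+\infty}\mu^{n+1}\frac{\varpi(k)}{|p|^2}\,dk.$$
The identities
$$\Gamma(1+p)\Gamma(1-p)=\frac{\pi p}{\sin\pi p},\quad|\Gamma(2ik)|^2=\frac\pi{2k\sinh2\pi k},\quad|\sin\pi p|^2=\frac{\cosh2\pi k-\cos\pi\sigma}2$$
give $\varpi/|p|^2=W$. Together with \eqref{power}, this proves
\begin{equation}\label{moments}
\frac1{1+\sigma}\,\E\big[\Pi_ne^{-\sigma\Theta_n}\big]=\int_0^{+\infty}\mu(\sigma,k)^{n+1}W(\sigma,k)\,dk\qquad\forall n\ge1.
\end{equation}
Finally, $\mu=\int_0^1u^p(1-u)^{\bar p}du$ belongs to $(0,1)$. Summing \eqref{moments} in \eqref{series} by monotone convergence gives \eqref{formula}.
\end{proof}

We turn to the size of $R$.

\begin{theorem}\label{rates}
The function $R$ has the following properties:

(i) $R(t)=\sqrt{\dfrac6{\pi^3t}}+O\Big(\dfrac{\sqrt{\ln t}}t\Big)$ as $t\to+\infty$;

(ii) $R(t)<\dfrac1{2\sqrt t}$ for all $t\ge700$;

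(iii) $R(t)>\dfrac1{1+t}$ for all $t>0$.
\end{theorem}

\begin{proof}
Let $n\ge1$ and let $\sigma\downarrow0$ in \eqref{moments}. Dominated convergence applies, because $W\le2k\coth\pi k$ and, by Stirling's formula, $\mu=O((1+k)^2e^{-\pi k})$ uniformly in $\sigma\in(0,1]$. Since $|\Gamma(1+ik)|^2=\pi k/\sinh\pi k$, the substitution $u=\pi k$ and an integration by parts give
\begin{equation}\label{Qn}
\E\Pi_n=\frac2{\pi^2}\int_0^{+\infty}\frac{u^{n+2}\cosh u}{\sinh^{n+2}u}\,du=\frac{2(n+2)}{\pi^2(n+1)}\int_0^{+\infty}\Big(\frac u{\sinh u}\Big)^{n+1}du.
\end{equation}
We have $1+u^2/6\le(\sinh u)/u\le e^{u^2/6}$ and
$$\int_0^{+\infty}\Big(1+\frac{u^2}6\Big)^{-n-1}du=\frac{\sqrt{6\pi}}2\,\frac{\Gamma(n+\frac12)}{\Gamma(n+1)}\le\frac{\sqrt{6\pi}}{2\sqrt n}.$$
With $c_*=\sqrt{6/\pi^3}$, it follows that
\begin{equation}\label{Qbounds}
\frac{c_*}{\sqrt{n+1}}\le\E\Pi_n\le\frac{n+2}{n+1}\,\frac{c_*}{\sqrt n}.
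\end{equation}
As the sequence $(\Pi_n)$ is nonincreasing and lies in $[0,1]$,
\begin{equation}\label{sandwich}
\E\Pi_n-\PP(\nu(t)>n)\le R(t)\le\E\Pi_n+\PP(\nu(t)<n).
\end{equation}
We also use the Chernoff bounds for the Poisson distribution,
$$\PP(\nu(t)<t-a)\le e^{-a^2/(2t)},\qquad\PP(\nu(t)>t+a)\le e^{-a^2/(2(t+a))}\qquad(a>0).$$

(i) Take $a=2\sqrt{t\ln t}$. For large $t$ both probabilities are at most $1/t$. Now use \eqref{Qbounds} and \eqref{sandwich}, with $n=\lceil t-a\rceil$ for the upper bound and $n=\lfloor t+a\rfloor$ for the lower one.

(ii) Take $a=0.15t$ and $n=\lceil0.85t\rceil\ge595$. Since $c_*<0.44$ and $\sqrt t\,e^{-0.01125t}$ decreases for $t\ge700$,
$$\sqrt t\,R(t)\le\frac{597}{596}\cdot\frac{0.44}{\sqrt{0.85}}+\sqrt{700}\,e^{-7.875}<0.479+0.011<\frac12.$$

(iii) Apply \eqref{fine}, whose proof did not use fixed points, to $C=X=\R$, $T\xi=\xi+1$ and $x_0=0$. Here $w(t)=t$, so $1\le\E[\Pi_\nu(1+B_{\nu+1})]$. We have $\Pi_\nu>0$ and $B_{\nu+1}\le t$, and the latter inequality is strict on the event $\{\nu\ge1\}$, which has positive probability. Hence $1<(1+t)R(t)$.
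\end{proof}

Combining the preceding results answers the first question of the introduction.

\begin{corollary}\label{answer}
Let $T:C\to C$ be nonexpansive with $\fix T\ne\emptyset$, suppose that $\Lambda(t)\to+\infty$, and let $x$ be the solution of \eqref{ds}. Then the following statements hold:

(i) $\limsup_{t\to+\infty}\sqrt{\Lambda(t)}\,\|T(x(t))-x(t)\|\le\sqrt{24/\pi^3}\;d(x_0,\fix T)$, and for the data of Theorem \ref{extremal} the limit exists and equals the right-hand side;

(ii) $\|T(x(t))-x(t)\|\le d(x_0,\fix T)/\sqrt{\Lambda(t)}$ whenever $\Lambda(t)\ge700$. In particular, under the assumptions on $\lambda$ made in \eqref{hilbert}, that estimate holds at all such times;

(iii) for the data of Theorem \ref{extremal} and a sufficiently small constant $\lambda>0$, the estimate \eqref{hilbert} fails at $t=1/\lambda$.
\end{corollary}

\begin{proof}
Statements (i) and (ii) follow from Theorems \ref{upper}, \ref{extremal} and \ref{rates}, together with $\underline\tau t\le\Lambda(t)$. In (iii) the residual equals $2R(1)>1$, while the right-hand side of \eqref{hilbert} equals $(1-\lambda)^{-1/2}$.
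\end{proof}

\begin{remark}
The threshold $700$ is an artifact of the crude inequality \eqref{sandwich}, and we have not tried to optimize it. By Theorem \ref{rates}(iii), it cannot be replaced by $1$.
\end{remark}

\begin{remark}
The worst case requires a nonlinear operator. Let $T:X\to X$ be affine and nonexpansive, let $y\in\fix T$, and put $q_j=e^{-t}t^j/j!$ and $q_{-1}=0$. Then $T(w(t))-w(t)=\sum_{j\ge0}(q_{j-1}-q_j)(T^jx_0-y)$. The norm of this sum is at most $2\max_jq_j\,\|x_0-y\|$, and $2\max_jq_j\sim\sqrt{2/(\pi t)}$. The resulting constant $\sqrt{2/\pi}\approx0.798$ is smaller than $\sqrt{24/\pi^3}$.
\end{remark}

\section{An alternative approach relying on martingale arguments}\label{sec4}

Fix $\alpha\in(0,1)$, put $\beta=1-\alpha$, and consider the explicit discretization of \eqref{ds},
\begin{equation}\label{km}
x_{n+1}=\beta x_n+\alpha Tx_n\qquad\forall n\ge0.
\end{equation}
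The change of variables behind Theorem \ref{laplace} is not available here, but the leading constant can be found by another method. We use the following Tauberian theorem.

\begin{lemma}[{\cite[Section XIII.5, Theorem 5]{feller}}]\label{tauber}
Let $(q_j)$ be a nonincreasing sequence of nonnegative numbers and let $c>0$. If $\sum_jq_jz^j\sim c\,(1-z)^{-1/2}$ as $z\uparrow1$, then $q_j\sim c/\sqrt{\pi j}$ as $j\to+\infty$.
\end{lemma}

For $u\in(0,1]$ let $g(u)=\min\{j\ge1:\beta^j<u\}$. The function $g$ is nonincreasing, and $\PP(g(U_1)>j)=\beta^j$. In this section we redefine the process of Section \ref{sec2} by $H_0=1$, $\Theta_0=0$, $\Pi_0=1$ and
$$H_j=H_{j-1}+g(U_j)-g\big(1-(1-\beta^{H_{j-1}})U_j\big),\quad\Theta_j=\sum_{i=1}^jg(U_i),\quad\Pi_j=\prod_{i=1}^j(1-\beta^{H_i}).$$
Now $\nu(n)=\max\{j:\Theta_j\le n\}$ is binomial with parameters $n$ and $\alpha$. We set $R_\alpha(n)=\E\Pi_{\nu(n)}$.

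\begin{theorem}\label{discrete}
Let $T:C\to C$ be nonexpansive and let $(x_n)$ be generated by \eqref{km}. Then the following statements hold:

(i) $\|Tx_n-x_n\|\le D\,R_\alpha(n)$ for all $n\ge0$, with equality for the data of Theorem \ref{extremal};

(ii) with $S_\alpha=\sum_{i,j\ge1}\max\{\beta^i+\beta^j-1,0\}$, which is a finite sum,
$$\lim_{n\to+\infty}\sqrt{n\alpha\beta}\;R_\alpha(n)=\frac1{\sqrt{\pi\,(2-\alpha-\alpha^2S_\alpha/\beta)}}.$$
For $\alpha\ge1/2$ this limit equals $1/\sqrt{\pi(2-\alpha)}$.
\end{theorem}

\begin{proof}
(i) Put $Y(j)=Tx_j$ for $j\ge0$ and $Y(j)=x_0$ for $j<0$. Then $\|Y(j)-x_0\|\le D$ and $x_n=\int_0^1Y(n-g(u))du$. Note that $g(v)=h+g(v/\beta^h)$ for $v\le\beta^h$. The computation in Lemma \ref{match} therefore gives, for integers $s\ge0$ and $h\ge1$,
$$x_{s+h}-x_s=(1-\beta^h)\int_0^1\big(Y(b_u)-Y(a_u)\big)du,$$
where $a_u=s-g(u)$ and $b_u=s+h-g(1-(1-\beta^h)u)$. Here $a_u<s\le b_u<s+h$, the function $a_u$ is nondecreasing in $u$, and $b_u$ is nonincreasing. Also $H_1=\Theta_1$. Hence \eqref{first}, \eqref{sub} and \eqref{fine} hold with $t=n$ and with $x_j$ in place of $w(j)$, which proves the bound.

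For the operator \eqref{operator} we have $Y(j)(\omega)=\one_{J_\omega}(j)$, where $J_o=\{j<0\}$ and $J_{(\omega,\ell)}=\{j\ge0:x_j(\omega)>\ell\}$. Moreover, $x_{j+1}(\omega)=\beta x_j(\omega)+\alpha\one_{J_\omega}(j)$. If $J_\omega$ is an interval of integers, this sequence is first nondecreasing and then nonincreasing. By induction, all the sets $J_\omega$ are intervals. The sign argument in the proof of Theorem \ref{extremal} used only this fact and the weak monotonicity of $a_u$ and $b_u$. As $\|Tx_j-x_0\|=2$ for all $j$, equality follows.

(ii) Let $(\xi_j)$ be the Markov chain on $\{0,1,2,\dots\}$ with $\xi_0=1$ and absorbing state $0$ that, from $h\ge1$, jumps to $0$ with probability $\beta^h$ and otherwise moves like $(H_j)$. Its absorption time $N$ satisfies
\begin{equation}\label{absorb}
\PP(N>j+1)=\alpha\,\E\Pi_j.
\end{equation}
Let $V$ be uniform on $(0,1)$. Put $V_h=V/\beta^h$ if $V\le\beta^h$, and $V_h=(1-V)/(1-\beta^h)$ otherwise. Then $V_h$ is uniform too, and the increment of the chain from $h\ge1$ is distributed as
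$$\Delta_h=g(V_h)-g(V).$$
This is a difference of two geometric variables with the same parameter $\alpha$. So $\E\Delta_h=0$, and $\sup_h\E e^{\theta_0|\Delta_h|}<+\infty$ for some $\theta_0>0$. As $h\to+\infty$, $\Delta_h$ converges almost surely to $g(1-V)-g(V)$. By uniform integrability, $v_h:=\E\Delta_h^2$ converges to $v:=\E(g(1-V)-g(V))^2>0$. From $g(V)-1=\sum_{i\ge1}\one_{\{V\le\beta^i\}}$ we find
\begin{equation}\label{variance}
v=\frac{2\beta(1+\beta)}{\alpha^2}-2S_\alpha.
\end{equation}

For $0<\theta\le\theta_0/2$ put $z=(1+v\theta^2/2)^{-1}$ and $G(z)=\sum_{j\ge0}z^j\PP(N>j)$. By Taylor's formula, there is a constant $c$, independent of $h$ and $\theta$, such that
$$|\E e^{-\theta\Delta_h}-z^{-1}|\le\theta^2\big(|v_h-v|+c\theta\big).$$
The variables $z^{\min\{j,N\}}e^{-\theta\xi_j}$ lie in $[0,1]$, start at $e^{-\theta}$ and converge to $z^N$, where $z^{\infty}=0$. Summing their expected increments, we obtain
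\begin{equation}\label{drift}
|\E z^N-e^{-\theta}|\le\theta^2\sum_{j\ge0}z^j\,\E\big[\one_{\{N>j\}}(|v_{\xi_j}-v|+c\theta)\big].
\end{equation}
Given $\varepsilon>0$, choose $L$ with $|v_h-v|\le\varepsilon$ for $h>L$. Each visit to $\{1,\dots,L\}$ is followed by absorption with probability at least $\beta^L$, so the expected number of such visits is at most $\beta^{-L}$. The sum in \eqref{drift} is therefore at most $c_\varepsilon+(\varepsilon+c\theta)G(z)$, with $c_\varepsilon$ independent of $\theta$. Since $1-\E z^N=(1-z)G(z)$, division by $\theta$ gives
$$\Big|\frac{1-z}{\theta^2}\,\theta G(z)-\frac{1-e^{-\theta}}\theta\Big|\le c_\varepsilon\theta+(\varepsilon+c\theta)\,\theta G(z).$$
Let $\theta\downarrow0$ and then $\varepsilon\downarrow0$. Because $(1-z)/\theta^2\to v/2$, we get $\theta G(z)\to2/v$, that is, $G(z)\sim\sqrt{2/v}\,(1-z)^{-1/2}$. Lemma \ref{tauber} and \eqref{absorb} now show that $\E\Pi_j\sim\alpha^{-1}\sqrt{2/(\pi vj)}$.

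The inequalities \eqref{sandwich} hold for $R_\alpha$ as well, and $\PP(|\nu(n)-\alpha n|>\varepsilon n)$ decays exponentially for every $\varepsilon>0$. Hence
$$R_\alpha(n)\sim\frac1\alpha\sqrt{\frac2{\pi v\alpha n}},$$
and \eqref{variance} gives the stated limit. For $\alpha\ge1/2$ we have $S_\alpha=0$.
\end{proof}

\begin{remark}
By Theorem \ref{discrete}(i), $R_\alpha(n)$ is the largest possible residual after $n$ steps on a set of diameter $1$. It thus coincides with the quantity $d_{n,n+1}(\alpha)/\alpha$ of \cite[Theorems 2.1 and 2.4]{brc}, and (ii) evaluates the limit denoted there by $\kappa_\infty(\alpha)$. For $\alpha=1/2$ it confirms the value $\sqrt{2/(3\pi)}$ observed numerically in \cite{bb92,brc}. For $\alpha>2-4/\pi$ the limit exceeds $1/2$. For these $\alpha$, the Hilbert space bound $d(x_0,\fix T)/\sqrt{n\alpha\beta}$ of \cite[Proposition 11]{csv} fails in $L^1$ for all large $n$, in contrast with Corollary \ref{answer}(ii).
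\end{remark}

\begin{remark}
As $\alpha\downarrow0$, the Riemann sums $\alpha^2S_\alpha$ converge to
$$\int_0^{+\infty}\!\!\int_0^{+\infty}\max\{e^{-a}+e^{-b}-1,0\}\,da\,db=\int_0^1\ln u\,\ln(1-u)\,du=2-\frac{\pi^2}6.$$
The limit in Theorem \ref{discrete}(ii) therefore tends to $\sqrt{6/\pi^3}$, in agreement with Theorem \ref{rates}(i). This also explains the constant. It has the form $\sqrt{2/(\pi v)}$, where $v=\pi^2/3$ is the variance of $\ln U_1-\ln(1-U_1)$, the difference of two oppositely ordered exponential variables. The matching behind \eqref{known} pairs the two variables independently, which corresponds to $v=2$ and to the constant $1/\sqrt\pi$.
\end{remark}

\end{document}
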